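# Penalized estimation of an additive drift from unordered observations of a multidimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in $\mathbb R^d$, $d\ge2$, has an unknown drift and an unknown constant diffusion matrix of given trace. We observe $n$ of its positions, sampled at a fixed interval or independently, and their order is lost. The drift has regularity $\alpha$ and is a sum of functions of at most $q<d$ coordinates. We prove that, on an open and dense set of such drifts, a penalized least squares estimator has quadratic risk of order $n^{-2\alpha/(2\alpha+4+q)}$ on a compact set, without knowledge of $\alpha$. For additive drifts the rate is $n^{-2\alpha/(2\alpha+5)}$ in every dimension. No estimator has a better rate, even if it is given the order of the observations, the diffusion matrix and the interaction graph. The main step is a Lipschitz stability inequality for the stationary Fokker–Planck equation. The result fails for $q=d$ and at every reversible drift.

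**Running title:** Drift estimation without time order

**Key words:** Additive models, Drift, Minimax rates, Model selection, Multidimensional diffusions, Stationary distribution.

## 1 Introduction

Let $(\mathbf X_t)_{t\ge0}$ be a stationary solution in $\mathbb R^d$, $d\geq 2$, of

$$d\mathbf X_t=\mathbf b(\mathbf X_t)\,dt+\Sigma\,d\mathbf W_t,\tag{1}$$

where $A=\Sigma\Sigma^*=(a_{ij})$ is constant and positive definite. Its invariant density is $\pi$. We say that a function has *order $q$* if it is a sum of functions of at most $q$ coordinates each, so that order 1 means additive. We wish to estimate $\mathbf b$ from the set $\{\mathbf X_\Delta,\dots,\mathbf X_{n\Delta}\}$ when $\Delta$ is not small and the dates are unknown. The value $\Delta=\infty$ stands for independent draws from $\pi$, as when a measurement destroys the system.

Nonparametric drift estimation usually relies on increments. Comte *et al.* (2007) apply penalized least squares to them in dimension one. Schmisser (2013) extends the method to reversible diffusions in $\mathbb R^d$. She shows that additivity removes the curse of dimensionality: the rate is $(n\Delta)^{-2\alpha/(2\alpha+1)}$, provided that $\Delta\to0$ fast enough. Nickl and Ray (2020) treat non-reversible drifts from a continuous record, and Oga and Koike (2024) treat compositional drifts at high frequency. For fixed $\Delta$ and $d=1$, Gobet *et al.* (2004) use consecutive pairs.

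Without dates, the natural source of information is $\pi$. It gives one scalar equation for $d$ unknown functions, and does not determine $\mathbf b$ in general (see Liu and Liu (2025)). Dettling *et al.* (2023) obtain uniqueness for linear drifts on a known graph without 2-cycles. The closest results to ours are those of Schwank and Drton. In (2026a) they prove uniqueness, and study a consistent estimator, for a known acyclic graph. In (2026b) they prove uniqueness for a known graph without 2-cycles, under a concavity condition on $\pi$. The diffusion matrix is known in both papers, and the second asks whether knowledge of the graph can be relaxed. Yu and Li (2026) obtain generic uniqueness from a whole non-stationary flow of marginals. We know of no published minimax rate for a non-reversible drift observed through its invariant law.

We show that, on an open and dense set of drifts of order $q<d$, the minimax quadratic risk has order

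$$n^{-2\alpha/(2\alpha+4+q)}$$

for every fixed $\Delta\in(0,\infty]$, **whether or not the order of the observations is known**. Additivity thus removes the need for dates as well as the curse of dimensionality. The graph is unknown and may contain any cycles, and no concavity is required. The reversible models of Schmisser (2013) with constant diffusion matrix all lie in the exceptional set.

Section 2 gives the model and the stability inequality. Section 3 introduces the approximation spaces. Section 4 defines the estimator and states the upper and lower bounds. Section 5 gives examples and the limits of the results. Section 6 contains the main proofs, and the Appendix the routine ones.

## 2 Model and assumptions

We estimate $\mathbf b$ on $K=[0,1]^d$; any other cube can be treated in the same way. The norm of $L^2(K)$ is $\|\cdot\|$, Euclidean norms are written $|\cdot|$, and $(\mathbf e_i)$ is the canonical basis. The semigroup of (1) is $(P_t)$, and

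$$\mathcal D=\tfrac12\sum a_{ij}\partial_{ij},\qquad L=\mathcal D+\mathbf b\cdot\nabla,\qquad L^*f=\mathcal Df-\operatorname{div}(f\mathbf b).$$

Fix $1\le q\le d-1$ and a non-integer $\alpha>\max(2,q/2)$. A function $f$ has order $q$ if and only if

$$f(\mathbf x)=\sum_{|S|\le q}\sum_{R\subset S}(-1)^{|S\setminus R|}f(\mathbf x_R,0).$$

The order therefore passes to limits and to derivatives.

Let $\mathcal E$ be a set of pairs $(S,i)$, with $S\subset\{1,\dots,d\}$, $1\le|S|\le q$ and $1\le i\le d$. Such a pair allows the coordinates in $S$ to act jointly on coordinate $i$. Let $\mathcal H_0$ be the span of the fields $f(\mathbf x_S)\mathbf e_i$, where $(S,i)\in\mathcal E$ and $f$ is smooth and bounded with all its derivatives. Let $\mathcal H$ be the closure of $\mathcal H_0$ in the Hölder space $C_b^\alpha(\mathbb R^d,\mathbb R^d)$. The model is $\mathcal B=\mathbf b^0+\mathcal H$, with the distance of $C_b^\alpha$.

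**Assumption 1.** *The field $\mathbf b^0$ is smooth and has order $q$. Its derivatives of positive degree are bounded, and $\langle\mathbf b^0(\mathbf x),\mathbf x\rangle/|\mathbf x|\to-\infty$ as $|\mathbf x|\to\infty$.*

**Assumption 2.** *(i) $(\{i\},i)\in\mathcal E$ for every $i$.*

*(ii) The pairs $(\{j\},i)\in\mathcal E$ with $j\ne i$, seen as undirected edges, connect $\{1,\dots,d\}$.*

*(iii) Some $(S,i)\in\mathcal E$ satisfies $|S|=q$ and $i\notin S$.*

Part (iii) is used only for the lower bound. It follows from (ii) when $q=1$.

**Assumption 3.** *The process is stationary, $\Delta\in[\Delta_0,\infty]$ for some $\Delta_0>0$, and $\sigma_0^2=\operatorname{Tr}A$ is known.*

The trace fixes the unit of time. Some such convention is needed, since $(c\mathbf b,cA)$ has the same invariant law for every $c>0$. The estimator will not use $\mathbf b^0$, $\mathcal E$, $\Delta$, or any other information on $A$.

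Set $\rho(\mathbf x)=\exp\sqrt{1+|\mathbf x|^2}$. The following facts are standard.

**Proposition 1.** *Under Assumptions 1–3, each $\mathbf b\in\mathcal B$ has a unique invariant density $\pi=\pi_{\mathbf b}$. It is positive, solves $L^*\pi=0$ and integrates every power of $\rho$. The map $\mathbf b\mapsto\pi_{\mathbf b}$ is locally bounded in $C^3(K)$ and continuous into $C^2(K)$. For bounded $f$,*

$$|P_tf-\pi(f)|\le Ce^{-ct}\|f\|_\infty\,\rho.\tag{2}$$

*If $f$ also vanishes outside $K$, then*

$$\operatorname{Var}\Big(\sum_{k=1}^nf(\mathbf X_{k\Delta})\Big)\le Cn\|f\|^2.\tag{3}$$

*The constants are locally uniform in $\mathbf b$ and uniform in $\Delta\geq\Delta_0$.*

Let $\mathcal U$ be the space of triples $u=(g,\mathbf v,B)$, where $g,v_1,\dots,v_d$ are bounded measurable functions of order $d-1$ on $K$ and $B$ is a symmetric matrix of trace zero. Put $\|u\|^2=\|g\|^2+\|\mathbf v\|^2+|B|^2$ and

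$$T_\pi u=g\pi+\mathbf v\cdot\nabla\pi-\tfrac12\operatorname{Tr}(B\nabla^2\pi),\qquad \lambda(\pi)=\inf_{u\in\mathcal U,\ \|u\|=1}\|T_\pi u\|.$$

We call $\mathbf b$ *regular* if $\lambda(\pi_{\mathbf b})>0$.

**Theorem 1.** *Under Assumptions 1–2, for every positive definite $A$, the regular drifts form an open and dense subset of $\mathcal B$.*

This gives Lipschitz stability against all competitors of order $d-1$, in the model or not.

**Corollary 1.** *Let $\mathbf b$ be regular. Let $\mathbf b'$ be any $C^1$ field of order $d-1$, and let $A'$ be a symmetric matrix of trace $\sigma_0^2$. If $\pi'\in C^2(K)$ solves the stationary Fokker–Planck equation of $(\mathbf b',A')$ on $K$, then*

$$\|\mathbf b'-\mathbf b\|+|A'-A|\le \frac{C_d\,(|A'|+\|\mathbf b'\|_{C^1(K)})}{\lambda(\pi)}\,\|\pi'-\pi\|_{H^2(K)}.$$

Indeed, if $L'$ is the generator of $(\mathbf b',A')$, then $T_\pi(\operatorname{div}(\mathbf b'-\mathbf b),\mathbf b'-\mathbf b,A'-A)=L'^*(\pi'-\pi)$.

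## 3 Approximation spaces

### 3.1 Spaces for the drift

Fix an integer $r\ge\alpha$. The cells of level $m$ are the dyadic subcubes of $K$ of side $2^{-m}$. Let $\mathcal P_m$ be the space of functions which, on each such cell, are polynomials of degree at most $r$ in each variable. Let $S_m$ be the span of the elements of $\mathcal P_m$ that depend on at most $q$ coordinates. Its dimension is at most a constant times

$$D_m=2^{qm}.$$

We write $\mathcal U_m$ for the set of $u\in\mathcal U$ with $g,v_1,\dots,v_d\in S_m$.

### 3.2 Spaces of test functions

Test functions must depend on all coordinates, but need a fine resolution in only $q$ of them at a time. Let $\theta$ be the 1-periodic function equal to $x^3(1-x)^3$ on $[0,1]$, and set $\theta_m(\mathbf x)=\prod_j\theta(2^mx_j)$. This is a bubble function, as used in finite element methods. Fix a level $m_0$. For $m\ge m_0$, define

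$$\tilde S_m=\operatorname{Vect}\{\mathbb 1_If:\ I\text{ a cell of level }m_0,\ f\in S_m\},\qquad\Psi_m=\theta_m\tilde S_m.$$

Extended by zero, the elements of $\Psi_m$ belong to $C_c^2(\mathbb R^d)$. So do their products with elements of $\mathcal P_m$.

**Proposition 2.** *There is $c_0=c_0(r,d)>0$ such that $\int\theta_mf^2\ge c_0\|f\|^2$ on $\mathcal P_m$. For $f\in S_m\cup\Psi_m$ and $k\le2$, with derivatives taken inside the cells,*

$$\|\nabla^kf\|\le C2^{km}\|f\|,\qquad\|\nabla^kf\|_\infty\le C2^{km}D_m^{1/2}\|f\|.$$

Let $\Pi_m$ be the orthogonal projection onto $\mathcal P_m$ in $L^2(K,\theta_m\,d\mathbf x)$.

**Proposition 3.** *The operator $\Pi_m$ sends functions of order $q$ into $S_m$, and $\|\Pi_mf\|_\infty\le C\|f\|_\infty$. For $0<s\le r$, $\|f-\Pi_mf\|\le C2^{-ms}\|f\|_{C^s(K)}$.*

## 4 Drift estimation

### 4.1 Notations

Set $A_0=(\sigma_0^2/d)\,\mathrm{Id}$, $\mathcal D_0=\frac12\operatorname{Tr}(A_0\nabla^2)$ and $u^*=(\operatorname{div}\mathbf b,\mathbf b,A-A_0)$. The equation $L^*\pi=0$ reads $T_\pi u^*=\mathcal D_0\pi$. For $u\in\mathcal U_m$ and $\psi\in\Psi_m$, put

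$$G_u\psi=g\psi-\operatorname{div}(\psi\mathbf v)-\tfrac12\operatorname{Tr}(B\nabla^2\psi),\qquad\text{so that}\qquad\int\pi\,G_u\psi=\int\psi\,T_\pi u.$$

With $(\psi_l)$ an orthonormal basis of $\Psi_m$, the contrast is

$$\gamma_{n,m}(u)=\sum_l\Big(\frac1n\sum_{k=1}^n(G_u\psi_l-\mathcal D_0\psi_l)(\mathbf X_{k\Delta})\Big)^2.$$

It is quadratic in $u$ and symmetric in the observations. Moment conditions of this kind go back to Hansen and Scheinkman (1995), and Lorch *et al.* (2024) use a kernel version.

Let $\hat u_m=(\hat g_m,\hat{\mathbf v}_m,\hat B_m)$ be the minimizer of smallest norm on $\mathcal U_m$. The estimator $\hat{\mathbf b}_m$ is the projection of $\hat{\mathbf v}_m$ on the centred ball of radius $n$ of $L^2(K)^d$. The index set is

$$\mathscr M_n=\{m\ge m_0:\ 2^{4m}D_m^2\le n\}.$$

### 4.2 Risk of the non-adaptive estimator

**Theorem 2.** *Under Assumptions 1–3, every regular drift has a neighbourhood $\mathcal O$ in $\mathcal B$ with the following property. If $m_0$ is fixed large enough, there is a constant $C$ such that, for all large $n$, all $m\in\mathscr M_n$ and all $\Delta\in[\Delta_0,\infty]$,*

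$$\sup_{\mathbf b\in\mathcal O}\mathbb E\|\hat{\mathbf b}_m-\mathbf b\|^2\le C\Big(2^{-2m\alpha}+\frac{2^{4m}D_m}n\Big).$$

### 4.3 Optimization of the dimension

The two terms are balanced when $2^m$ is the largest power of 2 not exceeding $n^{1/(2\alpha+4+q)}$. This $m$ belongs to $\mathscr M_n$ for large $n$, because $\alpha>q/2$. The risk is then $O(n^{-2\alpha/(2\alpha+4+q)})$. Knowing the dates does not improve this rate.

**Theorem 3.** *Under Assumptions 1–3, for every fixed $\Delta\in(0,\infty]$ and every non-empty open set $\mathcal O\subset\mathcal B$,*

$$\liminf_{n\to\infty}\ n^{2\alpha/(2\alpha+4+q)}\inf_{\hat{\mathbf b}}\sup_{\mathbf b\in\mathcal O}\mathbb E\|\hat{\mathbf b}-\mathbf b\|^2>0.$$

*The infimum is over all functions of the ordered sample. They may depend on $A$, $\Delta$, $\mathcal E$ and $\mathcal O$.*

### 4.4 Adaptive estimation

We select $m$ by the method of Goldenshluger and Lepski (2011), in the penalized form of Comte and Johannes (2012). Set

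$$pen(m)=\kappa\frac{2^{4m}D_m}n,\qquad\Upsilon(m)=\max_{m'\in\mathscr M_n,\ m'\ge m}\big(\|\hat{\mathbf b}_{m'}-\hat{\mathbf b}_m\|^2-pen(m')\big)_+,$$

and let $\hat m$ minimize $\Upsilon(m)+pen(m)$ over $\mathscr M_n$.

**Theorem 4.** *In the setting of Theorem 2, if $\kappa$ is fixed large enough, then for all large $n$*

$$\sup_{\mathbf b\in\mathcal O}\mathbb E\|\hat{\mathbf b}_{\hat m}-\mathbf b\|^2\le C\min_{m\in\mathscr M_n}\big(2^{-2m\alpha}+pen(m)\big)\le C'n^{-2\alpha/(2\alpha+4+q)}.$$

*The thresholds for $m_0$ and $\kappa$ do not involve $\alpha$. They depend only on $d$, $r$, $\sigma_0$, the constants of Proposition 1, and bounds for $1/\lambda(\pi)$ and $\|\mathbf b\|_{C^1(K)}$ (and, for $\kappa$, on $m_0$).*

## 5 Examples and comments

**Model 1: additive drifts.** Take $\mathbf b^0(\mathbf x)=-\mathbf x$, $q=1$ and all the pairs $(\{j\},i)$. Then $b_i(\mathbf x)=-x_i+\sum_jc_{ij}(x_j)$. On an open and dense set, the $d^2$ functions $c_{ij}$ are recovered from a cloud of points at the rate $n^{-2\alpha/(2\alpha+5)}$, up to the usual additive constants.

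**Model 2: sparse networks.** The set $\mathcal E$ may be a chain, a ring or a star, with any orientations. Theorem 1 gives density within that sparse class. The estimator is the same as in Model 1, since it does not use the graph.

**Model 3: reversible drifts.** Let $\mathbf b=-A\nabla V$ have order $q$, so that $\pi\propto e^{-2V}$. For antisymmetric $J$, the drift $\mathbf b+J\nabla V$ has the same invariant density (see Hwang *et al.* (2005)). It also has order $q$, because $\nabla V=-A^{-1}\mathbf b$. Hence $\lambda(\pi)=0$, and independent observations cannot separate these drifts. The same holds for linear drifts, whose Gaussian law is also that of a reversible linear drift.

**Model 4: unrestricted drifts.** If $q=d$, adding $\pi^{-1}(\partial_2f,-\partial_1f,0,\dots,0)$ to any drift, with $f\in C_c^\infty$, leaves $\pi$ unchanged. The condition $q<d$ is therefore sharp.

The upper bounds are local, as Model 3 forces them to be. Their constants depend on $d$ and deteriorate as $\lambda(\pi)\to0$. Regularity is a property of the observed density alone, but we do not give an explicit description of the regular drifts. State-dependent diffusion matrices are not treated.

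## 6 Proofs

### 6.1 Perturbation of the invariant density

In this subsection $\mathbf b\in\mathbf b^0+\mathcal H_0$ is fixed, and $\|f\|_*^2=\int_{\mathbb R^d}|f|^2\rho/\pi$. Harnack's inequality and Schauder's estimates on balls of radius $1/(1+|\mathbf x|)$ give

$$|\nabla^k\pi(\mathbf x)|\le C_k(1+|\mathbf x|)^k\pi(\mathbf x).\tag{4}$$

If $\|f\|_*<\infty$, then $f$ integrates every power of $\rho$, by the Cauchy–Schwarz inequality. This justifies the integrations by parts below. The next lemma is close to the Lyapunov–Poincaré inequalities of Bakry *et al.* (2008).

**Lemma 1.** *(i) For $f\in C_c^\infty$, there is a smooth $\phi$ with $L\phi=\pi(f)-f$, whose derivatives of each degree are $O(\rho^2)$, and*

$$\int(\phi^2+|\nabla\phi|^2)\,\pi/\rho\le C\int f^2\pi/\rho.$$

*(ii) If $L^*p=\operatorname{div}\mathbf F+g$ and $p,\mathbf F,g$ have finite norms $\|\cdot\|_*$, then*

$$\|p\|_*\le C\Big(\Big|\int p\Big|+\|\mathbf F\|_*+\|g\|_*\Big).$$

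*When $g=0$, there is exactly one such $p$ with $\int p=0$. We denote it by $\mathcal R\mathbf F$.*

*Proof.* (i) By (2), $\phi=\int_0^\infty(P_tf-\pi(f))\,dt$ is $O(\rho)$ and solves the equation. Interior estimates on the balls used for (4) bound its derivatives.

Assumption 1 gives $L\rho\le-\rho+C_0\mathbb 1_O$ for some ball $O$. By Poincaré's inequality on $O$, there is $\Lambda>0$ such that $C_0\int_O\varphi^2\pi\le\Lambda\int\langle A\nabla\varphi,\nabla\varphi\rangle\pi$ whenever $\int_O\varphi=0$. Add a constant to $\phi$ so that $\varphi=\phi/(\rho+\Lambda)$ has this property. Integrate against $\pi$ the identity

$$L\big((\rho+\Lambda)\varphi^2\big)=2\varphi L\phi-\varphi^2L\rho+(\rho+\Lambda)\langle A\nabla\varphi,\nabla\varphi\rangle.$$

We obtain

$$\int\rho\,\big(\varphi^2+\langle A\nabla\varphi,\nabla\varphi\rangle\big)\pi\le2\int\varphi\,(f-\pi(f))\,\pi.$$

The Cauchy–Schwarz inequality and the bound $|\nabla\rho|\le\rho$ give (i).

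(ii) Testing the equation against $\phi$ gives

$$\int pf=\pi(f)\int p+\int\mathbf F\cdot\nabla\phi-\int g\phi,\tag{5}$$

and the bound follows from (i) by duality. For existence, (i) shows that $f\mapsto\int\mathbf F\cdot\nabla\phi$ is represented by some $p$ with $\|p\|_*<\infty$. For $f=-L\psi$ with $\psi\in C_c^\infty$, we have $\nabla\phi=\nabla\psi$. Hence $L^*p=\operatorname{div}\mathbf F$. It remains to subtract a multiple of $\pi$. □

Let $\mathbf h_t=\sum_et_e\mathbf h_e$ be a finite sum with $\mathbf h_e\in\mathcal H_0+\mathrm i\mathcal H_0$. For small complex $t$, the series

$$\pi_t=\pi+\mathcal R(\mathbf h_t\pi)+\mathcal R\big(\mathbf h_t\mathcal R(\mathbf h_t\pi)\big)+\cdots\tag{6}$$

converges for $\|\cdot\|_*$. It has integral 1 and solves $L^*\pi_t=\operatorname{div}(\mathbf h_t\pi_t)$. By interior estimates it is holomorphic in $t$ with values in $C^k_{\rm loc}$, for every $k$. When $\mathbf h_t$ is real, testing against the function $\phi$ associated with $\mathbf b+\mathbf h_t$ shows that $\pi_t=\pi_{\mathbf b+\mathbf h_t}$.

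Write $\pi_t=\sum_\mu t^\mu\pi_\mu$. For a multi-index $\mu\ne0$,

$$L^*\pi_\mu=\sum_{e:\,\mu_e>0}\operatorname{div}(\mathbf h_e\pi_{\mu-e}),\qquad\int\pi_\mu=0,\tag{7}$$

where $\mu-e$ is $\mu$ with its entry $e$ lowered by one.

### 6.2 Proof of Theorem 1

The map $\lambda$ is Lipschitz on $C^2(K)$, so openness follows from Proposition 1. For density, fix $\mathbf b\in\mathbf b^0+\mathcal H_0$. We look for regular drifts arbitrarily close to it.

We first reduce regularity to the non-vanishing of determinants on all translates of a grid. We then perturb $\mathbf b$ by rapidly oscillating functions of one variable. At a complex resonance, their interaction creates the harmonic exponentials of Calderón (1980). The use of higher-order interactions of waves is inspired by Kurylev *et al.* (2018).

Two algebraic facts will be needed.

**(F1)** The complex zero set of a real positive semidefinite quadratic form $R$ of rank at least 2 is irreducible, or is the union of two conjugate hyperplanes. Hence a real polynomial not divisible by $R$ vanishes identically on no component. It is non-zero on a dense open part of the zero set.

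**(F2)** Call $d+1$ elements of $\mathbb C[[w_0,\dots,w_d]]$ a *finite system* if the ideal $I$ they generate has finite codimension. Let $\mathfrak m$ be the maximal ideal. By Nakayama's lemma, a system is finite if and only if $\dim\mathbb C[[w]]/(I+\mathfrak m^{k+1})\le k$ for some $k$. This inequality is a lower bound on a rank. Finiteness is therefore certified by the non-vanishing of a polynomial in finitely many coefficients, and survives small changes of them. By Krull's height theorem, a proper ideal of finite codimension needs at least $d+1$ generators.

#### Step 1. Reduction to grids

Let $N_0=d(d+1)+1$, $N=(d+1)N_0$, $\Gamma=N^{-1}\{0,\dots,N-1\}^d$ and $Z=[0,1/N]^d$. The *layer* of $\mathbf y\in\Gamma$ is $N\sum_jy_j$ modulo $N$. Split $\Gamma$ into $\Gamma_0,\dots,\Gamma_d$, each made of $N_0$ consecutive layers.

A *jet* is a triple $J=(J^0,J^1,J^2)$ formed by a complex scalar, vector and symmetric matrix. Let $\mathcal J$ be the space of jets with $\operatorname{Tr}(AJ^2)=0$. To a family of jets $(J_{\mathbf y})_{\mathbf y\in\Gamma}$ we attach the linear map

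$$(g,\mathbf v,B)\mapsto\Big(g(\mathbf y)J^0_{\mathbf y}+\mathbf v(\mathbf y)\cdot J^1_{\mathbf y}-\tfrac12\operatorname{Tr}(BJ^2_{\mathbf y})\Big)_{\mathbf y\in\Gamma}.\tag{8}$$

Here $g$ and the $v_i$ are functions of order $d-1$ on $\Gamma$, and $B$ is symmetric with trace zero. We write the matrix of (8) in fixed real bases of the three factors.

**Lemma 2.** *For each $l\in\{0,\dots,d\}$, some maximal minor $\mathsf P_l$ of (8) uses only rows in $\Gamma_l$ and does not vanish identically on $\mathcal J^{\Gamma_l}$.*

*Proof.* A function $f$ of order $d-1$ on $\Gamma$ satisfies $\sum_{\epsilon\in\{0,1\}^d}(-1)^{\epsilon_1+\dots+\epsilon_d}f(\mathbf y-\epsilon/N)=0$, with coordinates taken modulo 1. Its values on a layer are thus determined by the $d$ preceding layers. If it vanishes on $d$ consecutive layers, it vanishes everywhere.

Cut $\Gamma_l$ into $d+1$ groups of $d$ consecutive layers and one last layer. On the $k$-th group, let $(J^0,J^1)$ be the $k$-th basis vector of $\mathbb C^{d+1}$, and let $J^2=0$. These rows force $g=0$ and $\mathbf v=0$.

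The last layer has $N^{d-1}\ge d(d+1)/2$ points. There take $J^0=0$ and $J^1=0$, and let $J^2$ run through a basis of $\{\operatorname{Tr}(AJ^2)=0\}$. These rows force $B$ to be a multiple of $A$, hence zero. So the rows in $\Gamma_l$ have full column rank for this choice. □

For a function $p$ and $\mathbf z\in\mathbb R^d$, let $\mathsf P_l[p,\mathbf z]$ be the value of $\mathsf P_l$ at the jets $(p,\nabla p,\nabla^2p)(\mathbf y+\mathbf z)$. Suppose that $p$ is smooth and that

$$\text{for every }\mathbf z\in Z,\text{ some }\mathsf P_l[p,\mathbf z]\text{ is non-zero.}\tag{9}$$

By compactness, the smallest singular value of (8) is then bounded below on $Z$. For $u\in\mathcal U$ and $\mathbf z\in Z$, this gives

$$\sum_{\mathbf y\in\Gamma}|T_pu(\mathbf y+\mathbf z)|^2\ge c\sum_{\mathbf y\in\Gamma}\big(g^2+|\mathbf v|^2+|B|^2\big)(\mathbf y+\mathbf z).$$

Integrating over $Z$ yields $\lambda(p)>0$. It suffices to obtain (9) for a small perturbation of $\mathbf b$.

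#### Step 2. Oscillating perturbations

Fix $\mathbf z\in Z$ until the end of Step 4. A *mode* $e$ consists of:

- an input $j(e)$ and an output $i(e)$, with $(\{j(e)\},i(e))\in\mathcal E$;
- an anchor $\mathbf y(e)\in\Gamma+\mathbf z$;
- a frequency $\xi_e$.

The mode is *active* at $\mathbf y\in\Gamma+\mathbf z$ if $\mathbf y$ and $\mathbf y(e)$ have the same coordinate $j(e)$. Given finitely many modes, put

$$Q(\zeta)=\sum a_{ij}\zeta_i\zeta_j\quad(\zeta\in\mathbb C^d),\qquad\zeta_\mu=\sum_e\mu_e\xi_e\mathbf e_{j(e)},\qquad Q_\mu=Q(\zeta_\mu).$$

Define rational functions of the frequencies by

$$\mathsf c_0=1,\qquad Q_\mu \mathsf c_\mu=\sum_{e:\,\mu_e>0}(\zeta_\mu)_{i(e)}\,\mathsf c_{\mu-e}.\tag{10}$$

Write $|\mu|=\sum_e\mu_e$. Then $\mathsf c_\mu$ is a sum over the chains $0=\mu^0,\mu^1,\dots,\mu^{|\mu|}=\mu$ which add one mode $e_k$ at step $k$. Each chain contributes $\prod_k(\zeta_{\mu^k})_{i(e_k)}/Q_{\mu^k}$. Define the formal series of jets

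$$J_{\mathbf y}(t;\xi)=\sum_\mu t^\mu \mathsf c_\mu\,(1,\zeta_\mu,\zeta_\mu\otimes\zeta_\mu),\tag{11}$$

where the sum is over the $\mu$ that involve only modes active at $\mathbf y$.

Take $\chi\in C_c^\infty((-1/N,1/N))$ with $\chi(0)=1$. Put $\ell_e(\mathbf x)=(\mathbf x-\mathbf y(e))_{j(e)}$ and $\chi_e=\chi\circ\ell_e$. For positive frequencies and $\omega=\mathrm iM$, set

$$\mathbf h_e=\tfrac\omega2\,\chi_e\exp(\omega\xi_e\ell_e)\,\mathbf e_{i(e)}.$$

**Lemma 3.** *Let all $\xi_e$ be positive, and let $\mathbf y\in\Gamma+\mathbf z$. As $M\to\infty$, each Taylor coefficient in $t$ of*

$$\pi(\mathbf y)^{-1}\big(\pi_t,\ \omega^{-1}\nabla\pi_t,\ \omega^{-2}\nabla^2\pi_t\big)(\mathbf y)$$

*tends to the corresponding coefficient of $J_{\mathbf y}(t;\xi)$.*

*Proof.* Let $\Phi_\mu=\sum_e\mu_e\xi_e\ell_e$, whose gradient is $\zeta_\mu$. For a smooth amplitude $a$,

$$\exp(-\omega\Phi_\mu)\,L^*\big(\exp(\omega\Phi_\mu)a\big)=\tfrac{\omega^2}2Q_\mu a+\omega\big(A\zeta_\mu\cdot\nabla a-(\mathbf b\cdot\zeta_\mu)a\big)+L^*a,$$

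$$\exp(-\omega\Phi_\mu)\operatorname{div}\big(\mathbf h_e\exp(\omega\Phi_{\mu-e})a\big)=\tfrac{\omega^2}2(\zeta_\mu)_{i(e)}\chi_ea+\tfrac\omega2\partial_{i(e)}(\chi_ea).$$

Fix an integer $p$. Put $\tilde\pi_0=\pi$ and $\tilde\pi_\mu=\exp(\omega\Phi_\mu)\sum_{k\le p}\omega^{-k}a_{\mu,k}$. Since the frequencies are positive, $Q_\mu>0$ for $\mu\ne0$. We can therefore choose the $a_{\mu,k}$ recursively so as to cancel the powers $\omega^2,\dots,\omega^{2-p}$ in (7). By (10),

$$a_{\mu,0}=\mathsf c_\mu\,\pi\prod_e\chi_e^{\mu_e}.$$

By (4), each amplitude and each of its derivatives is bounded by a polynomial times $\pi$. The residual in (7) is thus $O(M^{1-p})$ for $\|\cdot\|_*$. Integration by parts gives $\int\tilde\pi_\mu=O(M^{-p})$ for $\mu\neq0$. Lemma 1(ii) and induction on $|\mu|$ yield

$$\|\pi_\mu-\tilde\pi_\mu\|_*=O(M^{|\mu|-p}).$$

Interior estimates on nested balls turn this into a bound in $C^2(K)$, at the cost of a power of $M$ that does not depend on $p$. For $p$ large, the difference tends to 0 in $C^2(K)$.

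Finally, $\chi_e(\mathbf y)=0$ if $e$ is not active at $\mathbf y$. If it is active, then $\chi_e(\mathbf y)=1$ and $\ell_e(\mathbf y)=0$. □

#### Step 3. A resonance involving all coordinates

By Assumption 2(ii), choose a spanning tree. Number its edges so that the first $k$ of them form a tree, for every $k$. To an edge $(\{j\},i)\in\mathcal E$ attach two modes with output $i$, one with input $j$ and one with input $i$. The second is allowed by Assumption 2(i).

These $s=2d-2$ modes, with a common anchor and independent frequency variables, form a *block*. We identify sets of modes with multi-indices. Let $E_k$ be the set of modes of the first $k$ edges, and define the real polynomial

$$R_k=\mathsf c_{E_k}\prod_{\emptyset\ne F\subset E_k}Q_F.$$

**Lemma 4.** *For $1\le k\le d-1$, $Q_{E_k}$ does not divide $R_k$.*

*Proof.* Let $(\{j\},i)$ be the $k$-th edge. Let $\xi$ and $\eta$ be the frequencies of its modes with inputs $j$ and $i$. For $k=1$, (10) gives $\mathsf c_{E_1}=1/(a_{ii}Q_{E_1})$. So $R_1=a_{jj}\xi^2\eta^2$, and the claim holds.

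Let $k\ge2$, $E'=E_{k-1}$ and $\zeta=\zeta_{E'}$. Let $\mathsf p$ be the $Q$-orthogonal projection onto the plane spanned by $\mathbf e_i$ and $\mathbf e_j$. The form $Q(\mathsf p\zeta)$ is not a multiple of $Q(\zeta)$. Indeed, they agree at the basis vector of the vertex shared by the new edge and the previous tree. The first is strictly smaller at any other vertex of that tree.

By (F1) and the induction hypothesis, we can fix complex frequencies in $E'$ such that

$$Q(\zeta)=0,\qquad R_{k-1}\ne0,\qquad Q(\mathsf p\zeta)\ne0,\qquad Q_F\ne0\ \text{ for }\emptyset\ne F\subsetneq E'.$$

The equation $Q_{E_k}=0$ now reads $Q(\mathsf p\zeta+\xi\mathbf e_j+\eta\mathbf e_i)=Q(\mathsf p\zeta)$. It defines an irreducible conic $\mathcal C$ through the origin of the $(\xi,\eta)$ plane.

Let $F\subset E_k$ be different from $\emptyset$, $E'$ and $E_k$. Then $Q_F$ does not vanish identically on $\mathcal C$. If $\emptyset\ne F\cap E'\ne E'$, it is non-zero at the origin. Otherwise it is a non-zero product of two affine factors.

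Put $Q'=Q(\zeta+\xi\mathbf e_j)$ and $Q''=Q(\zeta+\eta\mathbf e_i)$. In $R_k$, every chain that avoids $E'$ keeps the factor $Q_{E'}=0$. The other chains end with the two new modes, in either order. So, at all but finitely many points of $\mathcal C$, $R_k$ is a non-zero multiple of

$$(\zeta_i+\eta)\Big(\frac{\zeta_i}{Q'}+\frac{\zeta_i+\eta}{Q''}\Big).$$

On $\mathcal C$ we have $Q'+Q''=-2a_{ij}\xi\eta$ and $Q'=\xi\,(2(A\zeta)_j+a_{jj}\xi)$. The last expression therefore equals

$$\frac{(\zeta_i+\eta)\,\xi\eta\,\big(a_{jj}\xi+2(A\zeta)_j-2a_{ij}\zeta_i\big)}{Q'Q''}.$$

Its numerator is a non-zero product of affine factors, so it does not vanish identically on $\mathcal C$. Hence $R_k\ne0$ at some zero of $Q_{E_k}$. □

#### Step 4. The determinants form a finite system

**Lemma 5.** *For each $\mathbf z\in Z$ there are $\mathbf k_0,\dots,\mathbf k_d\in\mathcal H_0+\mathrm i\mathcal H_0$ with the following property. If $\pi_w$ is the series (6) for the perturbation $\sum_lw_l\mathbf k_l$, the Taylor series at $w=0$ of $\mathsf P_0[\pi_w,\mathbf z],\dots,\mathsf P_d[\pi_w,\mathbf z]$ form a finite system.*

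*Proof.* Anchor $\dim\mathcal J$ blocks at each point of $\Gamma+\mathbf z$. The inputs of a block cover all coordinates, so its modes are simultaneously active only at its anchor. Call $\mu$ *complete* if it is constant on every block.

We choose complex frequencies $\xi^0$ in the set $\mathcal Z=\{Q_E=0\text{ for every block }E\}$ such that:

- (a) $Q_\mu\ne0$ for every incomplete $\mu$, and $\zeta_\mu\ne0$ for every complete $\mu\ne0$;
- (b) the polynomial $R_{d-1}$ of each block is non-zero;
- (c) for each anchor, the jets $(1,\zeta_E,\zeta_E\otimes\zeta_E)$ of its blocks form a basis of $\mathcal J$.

Let us check that this is possible. Each component of $\mathcal Z$ is a product of cones, one for each block. Suppose $\mu$ is not constant on a block $E$, and set the frequencies of the other blocks to zero. The coefficients of the $\xi_e^2$ show that $Q_\mu$ is then not a multiple of $Q_E$. By (F1), $Q_\mu$ vanishes identically on no component of $\mathcal Z$. The same reduction to one block applies to $\zeta_\mu$ for complete $\mu\neq0$.

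With Lemma 4 and Baire's theorem, (a) and (b) therefore hold on a dense subset of $\mathcal Z$. Condition (c) is open. It is not empty, because a polynomial of degree at most 2 that vanishes on $\{Q=0\}$ is a multiple of $Q$. So $\xi^0$ exists.

Next choose $\xi^1$, outside countably many hyperplanes, such that $\varepsilon\mapsto Q_\mu(\xi^0+\varepsilon\xi^1)$ has a non-zero derivative at 0 for every complete $\mu\ne0$. In (11), substitute

$$\xi=\xi^0+\varepsilon\xi^1,\qquad t_e=\varepsilon^{1/s}\sigma_E\quad(e\in E).$$

Along a chain, a denominator $Q_{\mu^k}$ can vanish at $\varepsilon=0$ only if $\mu^k$ is complete. In that case $s$ divides $k$, and the zero is simple. Hence $\varepsilon^{|\mu|/s}\mathsf c_\mu$ has a limit as $\varepsilon\downarrow0$. The limit is zero unless $\mu$ is complete and $Q_\mu(\xi^0)=0$. For $\mu=E$ it is a number $r_E$, which is non-zero by (a) and (b).

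Put $\tau_E=\sigma_E^s$. We have shown that (11) converges, coefficient by coefficient, to a series

$$J^\infty_{\mathbf y}=(1,0,0)+\sum_{E\text{ anchored at }\mathbf y}r_E\,\tau_E\,(1,\zeta_E,\zeta_E\otimes\zeta_E)+O(|\tau|^2).$$

All its coefficients lie in $\mathcal J$, and it involves only the $\tau_E$ anchored at $\mathbf y$. By (c), it is an invertible formal change of coordinates on $\mathcal J$ at $(1,0,0)$. By Lemma 2, $\mathsf P_l(J^\infty)$ is thus a non-zero series in the variables $\sigma_E$ anchored in $\Gamma_l+\mathbf z$.

For these blocks put $\sigma_E=\vartheta_Ew_l$, where the vector $(\vartheta_E)$ is not a zero of the lowest homogeneous part of that series. Then $\mathsf P_l(J^\infty)$ is a power of $w_l$ times a unit. These $d+1$ series form a finite system.

We now undo the limits, using (F2). The system is finite for some small $\varepsilon>0$. Keep the corresponding linear substitution $t=t(w)$. Finiteness is certified by the non-vanishing of a rational function of $\xi$, so it also holds for some vector $\xi$ with positive entries. By Lemma 3, it holds for the normalized jets of $\pi_{t(w)}$ when $M$ is large. The normalization multiplies the rows and columns of (8) by non-zero constants, and so does not change the ideal. □

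#### Step 5. All translates at once

By (F2), the fields given by Lemma 5 for $\mathbf z$ also serve for nearby points. Finitely many families therefore cover $Z$. Let $H\simeq\mathbb R^p$ be the subspace of $\mathcal H_0$ spanned by their real and imaginary parts. For small $t\in H$, set

$$F_l(t,\mathbf z)=\mathsf P_l[\pi_{\mathbf b+t},\mathbf z].$$

These functions are smooth in $(t,\mathbf z)$ and analytic in $t$. By (F2) and compactness, there is a ball $U\subset H$ centred at 0 with the following property. For each $(t,\mathbf z)\in U\times Z$, there is a linear map $\iota:\mathbb C^{d+1}\to\mathbb C^p$ such that the series $F_l(t+\iota w,\mathbf z)$ form a finite system.

We show that the common zeros of the $F_l$ in $U\times Z$ lie in countably many submanifolds of codimension $d+1$. The argument is a form of the Jacobian extensions of Boardman (1967).

Let $\mathcal F$ be the countable ring generated by the $F_l$ and all their partial derivatives. Let $o=(t,\mathbf z)$ be a common zero, and let $\mathcal I=\{f\in\mathcal F:f(o)=0\}$. Choose $f_1,\dots,f_k\in\mathcal I$ whose differentials at $o$ form a basis of the span of $\{df(o):f\in\mathcal I\}$. Complete them into a chart by some of the original coordinates, centred at $o$ and denoted $s_1,s_2,\dots$. Let $\delta$ be the Jacobian determinant of this chart.

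For $f\in\mathcal F$, the function $\delta\,\partial f/\partial s_a$ is the Jacobian determinant obtained by replacing $s_a$ by $f$. It therefore belongs to $\mathcal F$. If $f\in\mathcal I$, it vanishes at $o$, by the choice of $f_1,\dots,f_k$. The operators $\delta\,\partial/\partial s_a$ thus preserve $\mathcal I$.

It follows that the Taylor series of any $f\in\mathcal I$, in the chart, has no term in the variables $s_a$ alone. Otherwise, applying these operators to such a term of lowest degree would give an element of $\mathcal I$ that does not vanish at $o$.

The Taylor series of the $F_l$ hence belong to the ideal generated by those of $f_1,\dots,f_k$. After the substitution $(t+\iota w,\mathbf z)$, these $k$ series generate a proper ideal of finite codimension. By (F2), $k\ge d+1$. So $o$ lies in the set where $f_1,\dots,f_{d+1}$ vanish and have independent differentials. There are countably many such sets, and each is a submanifold of $\mathbb R^{p+d}$ of dimension $p-1$.

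Their projections on $\mathbb R^p$ have measure zero. For almost every $t\in U$, the density $\pi_{\mathbf b+t}$ thus satisfies (9), and $\mathbf b+t$ is regular. Since $\mathbf b^0+\mathcal H_0$ is dense in $\mathcal B$, Theorem 1 is proved. □

### 6.3 Proof of Theorem 2

Choose a bounded neighbourhood $\mathcal O$ on which $\lambda(\pi_{\mathbf b})\ge\lambda_0>0$ and the constants of Proposition 1 are uniform. For $f\in L^2(K)$, let $|f|_m$ be the norm of its orthogonal projection on $\Psi_m$. Put

$$u_m=(\Pi_m\operatorname{div}\mathbf b,\ \Pi_m\mathbf b,\ A-A_0)\in\mathcal U_m.$$

**Proposition 4.** *If $m_0$ is large enough, there is $c_1>0$ such that, for all $m\ge m_0$,*

$$|T_\pi u|_m\ge c_1\|u\|\quad(u\in\mathcal U_m),\qquad|T_\pi(u_m-u^*)|_m\le C2^{-m\alpha}.$$

*Proof.* Let $T^{(k)}$ be $T_\pi$ with $\pi,\nabla\pi,\nabla^2\pi$ frozen at the centre of each cell of level $k$. Then $\|(T_\pi-T^{(k)})u\|\le C2^{-k}\|u\|$, where $C$ depends only on $d$ and $\|\pi\|_{C^3(K)}$.

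For $u\in\mathcal U_m$, the function $f=T^{(m_0)}u$ lies in $\tilde S_m$. Testing it against $\theta_mf\in\Psi_m$ gives $|f|_m\ge c_0\|f\|$. So $|T_\pi u|_m\ge(c_0\lambda_0-2C2^{-m_0})\|u\|$, which proves the first bound.

By the definition of $\Pi_m$, the function $T^{(m)}(u_m-u^*)$ is orthogonal to $\theta_m\mathcal P_m$, which contains $\Psi_m$. By Proposition 3,

$$|T_\pi(u_m-u^*)|_m\le C2^{-m}\|u_m-u^*\|\le C2^{-m}\,2^{-m(\alpha-1)}.\qquad\square$$

Write $\nu_n(f)=n^{-1}\sum_kf(\mathbf X_{k\Delta})-\pi(f)$. The next lemma is proved in the Appendix.

**Lemma 6.** *Let $\Xi$ take values in a Euclidean space and vanish outside $K$. Suppose that $|\Xi|^2\le V$, and that $\|\langle a,\Xi\rangle\|^2\le v$ for all unit vectors $a$. Then, for all $x>0$,*

$$\mathbb P\big(|\nu_n(\Xi)|^2>C(V+vx)/n\big)\le2e^{-x}+Cn^{-5}.$$

Let $V_m=2^{4m}D_m$. Let $Y_m$ be the norm of the linear form $\psi\mapsto\nu_n(G_{u_m}\psi-\mathcal D_0\psi)$ on $\Psi_m$. The components of $u_m$ are bounded, and their gradients are $O(2^m)$ inside the cells. By Proposition 2, Lemma 6 applies with $V=CV_m$ and $v=C2^{4m}$. Moreover $Y_m^2\le Cn$ always. Integrating the tail from $x=D_m$, we find a constant $C_1$ such that

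$$\sum_{m\in\mathscr M_n}\mathbb E\Big(Y_m^2-C_1\frac{V_m}n\Big)_+\le C\sum_{m\in\mathscr M_n}\Big(\frac{2^{4m}e^{-D_m}}n+n^{-4}\Big)\le\frac Cn.\tag{12}$$

Let $Y_m'$ be the Hilbert–Schmidt norm of the bilinear form $(u,\psi)\mapsto\nu_n(G_u\psi)$ on $\mathcal U_m\times\Psi_m$. For fixed $\mathbf x$, the form $G_u\psi(\mathbf x)$ is a sum of a bounded number of forms of rank one. By Proposition 2, Lemma 6 applies for $m\in\mathscr M_n$ with

$$v=V=C(2^{2m}D_m^2+2^{4m}D_m)\le Cn^{1-1/(4+2q)}.$$

Take $x=5\ln n$. For large $n$, the event $\Omega_n=\{\max_{m\in\mathscr M_n}Y'_m\le c_1/2\}$ satisfies $\mathbb P(\Omega_n^c)\le Cn^{-4}$.

On $\Omega_n$, Proposition 4 and the equation $T_\pi u^*=\mathcal D_0\pi$ give

$$\tfrac{c_1}2\|\hat u_m-u_m\|\le\gamma_{n,m}(\hat u_m)^{1/2}+\gamma_{n,m}(u_m)^{1/2}\le2\gamma_{n,m}(u_m)^{1/2}\le2Y_m+C2^{-m\alpha}.$$

Projection on the ball of radius $n$ does not increase the distance to $\mathbf b$ once $n\ge\|\mathbf b\|$. By Proposition 3, on $\Omega_n$ and for all $m\in\mathscr M_n$,

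$$\|\hat{\mathbf b}_m-\mathbf b\|^2\le C2^{-2m\alpha}+C_2Y_m^2,\qquad C_2=32/c_1^2.\tag{13}$$

On $\Omega_n^c$ the loss is at most $4n^2$, so this event contributes $O(n^{-2})$ to the risk. The theorem follows from (12) and (13). □

### 6.4 Proof of Theorem 3

Choose $\mathbf b\in\mathcal O\cap(\mathbf b^0+\mathcal H_0)$, and $(S,i)$ as in Assumption 2(iii).

**Proposition 5.** *Let $U$ be a smooth compactly supported function of $\mathbf x_S$, and let $\mathbf h=(\mathcal DU)\mathbf e_i$. If $\|\mathbf h\|_\infty$ is small enough, the laws of the ordered sample satisfy*

$$\mathrm{KL}(\mathbb P_{\mathbf b+\mathbf h},\mathbb P_{\mathbf b})\le Cn\big(\|U\|_\infty^2+\|\mathbf h\|_\infty^4\big).$$

*Proof. The invariant law.* By (6), $\pi_{\mathbf b+\mathbf h}-\pi=\mathcal R(\mathbf h\pi)+O(\|\mathbf h\|_\infty^2)$ for $\|\cdot\|_*$. Take $f$ and $\phi$ as in Lemma 1. Since $\partial_iU=0$, (5) gives

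$$\int f\,\mathcal R(\mathbf h\pi)=\int\pi\,\mathcal DU\,\partial_i\phi=-\int U\,\mathcal D(\phi\,\partial_i\pi).$$

We have $\mathcal D\phi=\pi(f)-f-\mathbf b\cdot\nabla\phi$. By (4),

$$|\mathcal D(\phi\,\partial_i\pi)|\le C(1+|\mathbf x|)^3\,\pi\,\big(|f|+|\pi(f)|+|\phi|+|\nabla\phi|\big).$$

Lemma 1(i) and duality give $\|\mathcal R(\mathbf h\pi)\|_*\le C\|U\|_\infty$. Hence

$$\chi^2(\pi_{\mathbf b+\mathbf h},\pi)\le C(\|U\|_\infty^2+\|\mathbf h\|_\infty^4).$$

This settles the case $\Delta=\infty$.

*The transitions.* Let $\Delta<\infty$. Fix $\mathbf x$, and let $p_t$ be the density of $\mathbf X_t$ started at $\mathbf x$ under the drift $\mathbf b$. The matrix $\Sigma$ is constant and invertible, and $\mathbf b$ has bounded derivatives. The Malliavin integration by parts formulae (see Nualart (2006), Chapter 2) then give, for $k\le3$ and $0<t\le\Delta$,

$$|\nabla^kP_tf|^2\le Ct^{-k}P_t(f^2),\qquad\int|\nabla^kp_t/p_t|^4\,p_t\le Ct^{-2k}.\tag{14}$$

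Also $\int|\mathbf y|^4p_t(\mathbf y)\,d\mathbf y\le C(1+|\mathbf x|)^4$.

The Girsanov density on $[0,\Delta]$ equals $1+\mathsf M+O(\|\mathbf h\|_\infty^2)$ in $L^2$, where $\mathsf M=\int_0^\Delta\langle\Sigma^{-1}\mathbf h(\mathbf X_t),d\mathbf W_t\rangle$. For $f\in C_c^\infty$ and $f_t=P_{\Delta-t}f$, Itô's formula gives

$$\mathbb E_{\mathbf x}[\mathsf Mf(\mathbf X_\Delta)]=\int_0^\Delta\!\!\int\mathcal DU\,p_t\,\partial_if_t=\int_0^{\Delta/2}\!\!\int U\,\mathcal D(p_t\,\partial_if_t)-\int_{\Delta/2}^\Delta\!\int U\,\mathcal D(f_t\,\partial_ip_t).$$

Expand both products. In the first integral, replace $\mathcal Dp_t$ by $\partial_tp_t+\operatorname{div}(p_t\mathbf b)$. In the second, replace $\mathcal Df_t$ by $-\partial_tf_t-\mathbf b\cdot\nabla f_t$. Integrate these two time derivatives by parts, using $\partial_t\partial_if_t=-\partial_iLf_t$ and $\partial_t\partial_ip_t=\partial_iL^*p_t$.

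On $[0,\Delta/2]$, each remaining term has at most one derivative on $p_t$ and three on $f_t$. On $[\Delta/2,\Delta]$, each has at most three on $p_t$ and one on $f_t$. The coefficients grow at most linearly. By (14) and Hölder's inequality, the space integral of each term is at most

$$C(1+|\mathbf x|)\,\|U\|_\infty\,\big(t^{-1/2}+(\Delta-t)^{-1/2}\big)\,P_\Delta(f^2)(\mathbf x)^{1/2}.$$

The boundary terms are $\int Up_t\,\partial_if_t$ at $t=0,\Delta/2$ and $\int Uf_t\,\partial_ip_t$ at $t=\Delta/2,\Delta$. They obey the same bound without the time factor.

By duality, $\mathbb E_{\mathbf x}[\mathsf M\mid\mathbf X_\Delta]$ has $L^2$ norm at most $C(1+|\mathbf x|)\|U\|_\infty$. The $\chi^2$ divergence between the two transition laws from $\mathbf x$ is therefore at most $C(1+|\mathbf x|)^2\|U\|_\infty^2+C\|\mathbf h\|_\infty^4$. The second moment of $\pi_{\mathbf b+\mathbf h}$ is bounded, and the chain rule for KL concludes. □

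Take a non-zero $\varphi\in C_c^\infty((0,1)^S)$, and put $1/\delta=\lceil n^{1/(2\alpha+4+q)}\rceil$. For a binary vector $\beta$ indexed by $\{0,\dots,1/\delta-1\}^S$, set

$$U_\beta=\varepsilon\delta^{\alpha+2}\sum_k\beta_k\,\varphi(\mathbf x_S/\delta-k),\qquad\mathbf h_\beta=(\mathcal DU_\beta)\,\mathbf e_i.$$

Then $\|\mathbf h_\beta\|_{C^\alpha}\le C\varepsilon$, so $\mathbf b+\mathbf h_\beta\in\mathcal O$ for small $\varepsilon$. By ellipticity $\mathcal D\varphi\not\equiv0$. The Varshamov–Gilbert lemma gives $\exp(c\delta^{-q})$ vectors $\beta$, including 0, whose fields are at mutual distances at least $c\varepsilon\delta^\alpha$.

Since $\alpha>2$, Proposition 5 bounds their divergences from $\mathbb P_{\mathbf b}$ by $Cn\varepsilon^2\delta^{2\alpha+4}\le C\varepsilon^2\delta^{-q}$. For small $\varepsilon$, Theorem 2.5 of Tsybakov (2009) gives a risk of at least $c\varepsilon^2\delta^{2\alpha}$. □

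### 6.5 Proof of Theorem 4

Let $m\in\mathscr M_n$. If $\hat m\ge m$, then $\|\hat{\mathbf b}_{\hat m}-\hat{\mathbf b}_m\|^2\le\Upsilon(m)+pen(\hat m)$. Otherwise this quantity is at most $\Upsilon(\hat m)+pen(m)$. By the definition of $\hat m$, both bounds are at most $2\Upsilon(m)+2pen(m)$. Moreover,

$$\Upsilon(m)\le2\|\hat{\mathbf b}_m-\mathbf b\|^2+\max_{m'\ge m}\big(2\|\hat{\mathbf b}_{m'}-\mathbf b\|^2-pen(m')\big)_+.$$

Take $\kappa\ge2C_1C_2$. By (13), on $\Omega_n$,

$$\|\hat{\mathbf b}_{\hat m}-\mathbf b\|^2\le C\Big(2^{-2m\alpha}+pen(m)+\sum_{m'\in\mathscr M_n}\Big(Y_{m'}^2-C_1\frac{V_{m'}}n\Big)_+\Big).$$

We conclude by (12), the event $\Omega_n^c$ again contributing $O(n^{-2})$. The constants $c_1$, $C_1$ and $C_2$ depend only on the quantities listed in the theorem. □

## A Additional proofs

### A.1 Proof of Proposition 1

For each $k\ge1$, $L\rho^k/\rho^k\to-\infty$ at infinity, uniformly on bounded subsets of $\mathcal B$. On such subsets, the transition densities at time 1 are bounded below on compact sets. Harris' theorem (Hairer and Mattingly (2011)) gives existence, uniqueness, the moments and (2).

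Harnack's inequality and Schauder's estimates give positivity and local bounds for $\pi$ in $C^{\alpha+1}$. Continuity into $C^2(K)$ follows from compactness, tightness and uniqueness.

The local boundedness estimate for the forward equation bounds the transition density at time $\Delta_0$ on $\mathbb R^d\times K$. So $\|P_{\Delta_0}f\|_\infty\le C\|f\|$ when $f$ vanishes outside $K$. By (2),

$$|\operatorname{Cov}(f(\mathbf X_0),f(\mathbf X_t))|\le Ce^{-ct}\|f\|^2\qquad(t\ge\Delta_0),$$

and (3) follows. □

### A.2 Proof of Propositions 2 and 3

The lower bound for $\int\theta_mf^2$ and the derivative bounds in $L^2$ follow by scaling from the equivalence of norms on polynomials on one cell. The same argument reduces the uniform bounds to the inequality $\|f\|_\infty^2\le CD_m\|f\|^2$ for $f\in\tilde S_m$.

On a cell of level $m_0$, the Hoeffding decomposition writes such an $f$ as an orthogonal sum of at most $2^d$ piecewise polynomials in at most $q$ variables. Each has at most $D_m$ pieces, and so satisfies the inequality. This proves Proposition 2.

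The operator $\Pi_m$ is a tensor product of univariate projections that fix constants, so it preserves the order. It acts cell by cell, is bounded on $L^\infty$ by scaling, and reproduces polynomials of degree $r$. Taylor's formula ends the proof of Proposition 3. □

### A.3 Proof of Lemma 6

By (2), the process is exponentially $\beta$-mixing. Cut $\{1,\dots,n\}$ into consecutive groups of length $\ell=\lceil\ln^2n\rceil$, the last one possibly shorter. By the coupling lemma of Berbee (1979), the odd groups can be replaced by independent copies outside an event of probability at most $Cne^{-c\ell}$. The same holds for the even groups.

For either family, let $Y$ be the norm of the sum of the centred values of $\Xi$. By (3), $\mathbb EY\le C\sqrt{nV}$, and the variance of the sum in each direction is at most $Cnv$. Each group contributes a vector of norm at most $2\ell\sqrt V$. Talagrand's inequality for independent summands (Klein and Rio (2005)) gives

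$$\mathbb P\Big(Y>C\big(\sqrt{nV}+\sqrt{nvx}+\ell\sqrt V\,x\big)\Big)\le e^{-x}.$$

For $x\le\ell$, the last term is at most $C\sqrt{nV}$, which proves the lemma in this range. For $x>\ell$, use the bound at $x=\ell$, where $e^{-\ell}=O(n^{-5})$. □
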